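\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Private and One-Bit Algorithms for Mean Vector Estimation\\
and Stochastic Convex Optimization in Every Geometry}
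\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In locally private stochastic convex optimization each sample stays with its owner, who releases only a randomized message about it. Optimal rates for this problem, and for the related one in which each owner sends a single bit, have been derived for $\ell_p$ norms case by case. We determine them for all geometries at once. For every convex domain $\K\subset\R^d$ and every symmetric convex body $\W$ containing the gradients, the minimax error of $\alpha$-locally private protocols with $n\gtrsim d^2\log d/\alpha^2$ users is $\Gamma(\K,\W)/(\alpha\sqrt n)$, up to a factor polylogarithmic in $d$. Here $\Gamma(\K,\W)$ is the smallest Gaussian width of $\K$ over all coordinate systems in which $\W$ lies in the unit ball. The same parameter governs mean estimation in every norm, one-bit protocols, and empirical risk minimization under central differential privacy.

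The lower bounds come from a method that turns the optimality condition for $\Gamma$ into a hard quadratic objective, by way of Pisier's $K$-convexity inequality. We also show that for losses that are only bounded, $\tilde O(d^2/(\alpha\eps)^2)$ users and polynomial time suffice on any convex body. This is optimal and improves the $\tilde O(d^4/(\alpha\eps)^2)$ bound of Feldman, Guzm\'an and Vempala.
\end{abstract}

\section{Introduction}

Locally private algorithms, formalized by Kasiviswanathan et al.~\cite{KLNRS} and going back to Warner's randomized response \cite{Warner}, never see their input. Each of $n$ users holds one sample from an unknown distribution $D$, and whatever a user sends must be $\alpha$-differentially private with respect to that sample. A closely related restriction allows each user to send one bit \cite{BD}. This is also the unbiased form of the statistical query (SQ) oracle of Kearns \cite{Kearns,FGRVX}.

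We study stochastic convex optimization in these models. The goal is to minimize $F(x)=\E_{\bz\sim D}[f(x,\bz)]$ over a convex body $\K\subset\R^d$, where each $f(\cdot,z)$ is convex and has subgradients in an origin-symmetric convex body $\W$. We call the pair $(\K,\W)$ the \emph{geometry} of the problem.

Feldman, Guzm\'an and Vempala \cite{FGV} developed SQ algorithms for this problem by reducing it to estimation of mean vectors, and obtained locally private algorithms by simulating the queries. They asked for a geometric characterization of the complexity of mean estimation, with matrix norms as the first test case. Their question concerns SQ oracles with adversarial error. We answer its counterpart for locally private and one-bit protocols, both for mean estimation and for optimization.

The SQ simulation cannot give such an answer, since it pays separately for every query of every iteration. Optimal rates have instead been found by direct arguments for $\ell_p$ setups \cite{DJW13,DJW14,ACMT}. Those lower bounds place a hypercube of instances along the coordinate axes, and a general body has no such axes.

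\subsection{Overview of Results}

One number determines all the rates below. Let $h_\K(u)\doteq\max_{x\in\K}\la u,x\ra$ and let $\bg$ be a standard Gaussian vector. Define
\begin{equation}\label{eq:gamma}
\Gamma(\K,\W)\doteq\min\left\{\E[h_\K(T\bg)]\ :\ T\in\R^{d\times d},\ \W\subseteq T\B_2^d\right\}.
\end{equation}
That is, we enclose the gradients in an ellipsoid and measure the width of the domain against Gaussian noise of that shape. Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{DNTT} used this quantity to approximate vector balancing constants.

We show that, up to logarithmic factors and for large enough $n$, the optimal error is
\[
\frac{\Gamma}{\alpha\sqrt n}\ \text{ with local privacy},\qquad
\frac{\Gamma}{\sqrt n}\ \text{ with one bit per user},\qquad
\frac{\Gamma}{\alpha n}\ \text{ with central privacy},
\]
where the last rate is for empirical risk. We then drop the assumption on the gradients and find the worst-case rate for bounded losses.

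\subsection{Lipschitz optimization and mean estimation}

Throughout, $c$ and $C$ denote positive absolute constants, $d\ge2$ and $\alpha\in(0,1]$. Let $\kappa(\K)$ be the $K$-convexity constant of the norm with unit ball $\K-\K$ (see Section~\ref{sec:prelim}). It is always $O(\log d)$, and it is $O(1)$ for $\ell_p$ and Schatten-$p$ balls with fixed $1<p<\infty$.

\begin{theorem}\label{thm:main}
Let $(\K,\W)$ be any geometry in $\R^d$ and let $n\ge Cd^2\log d/\alpha^2$. The minimax expected error $\mathrm{Err}_n$ of $\alpha$-locally private stochastic convex optimization with $n$ users satisfies
\[
\frac{c}{\Lambda}\cdot\frac{\Gamma(\K,\W)}{\alpha\sqrt n}\ \le\ \mathrm{Err}_n\ \le\ 6\cdot\frac{\Gamma(\K,\W)}{\alpha\sqrt n},
\]
where $\Lambda=\kappa(\K)$ if $\K$ is origin-symmetric and $\Lambda=\log^{7/2}d$ in general. For origin-symmetric $\K$ the same bounds hold for estimating the mean of a distribution on $\W$ in the norm $h_\K$. With $\alpha$ replaced by $1$, all these bounds hold for one-bit protocols.
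\end{theorem}

The upper bounds hold for every $n$ and take one private bit from each user. The lower bounds allow arbitrary interaction, including repeated questions to the same user. Thus, in every norm, solving a convex program costs about as much as estimating a single gradient. The threshold on $n$ is optimal up to logarithmic factors (Remark~\ref{rem:threshold}). Table~\ref{tab:values} evaluates $\Gamma$ in some standard cases.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
Norm on gradients & Order of $\Gamma^2$\\ \hline
$\ell_q$, $1\le q\le2$ & $d^{2/q}$\\
$\ell_q$, $2\le q\le\infty$ & $d\cdot\min\{q,\log d\}$\\
Schatten-$q$ on $k\times k$ matrices, $1\le q\le 2$ & $k^{1+2/q}$\\
Schatten-$q$ on $k\times k$ matrices, $2\le q\le\infty$ & $k^2$\\
Any symmetric or unitarily invariant norm & $\left(\max_{\|w\|\le1}\|w\|_2\cdot\E\|\bg\|\right)^2$\\
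Any norm on $\R^d$ & between $d$ and $d^2$\\ \hline
\end{tabular}
\caption{Here $\W$ is the unit ball of the norm and $\K$ is the unit ball of its dual. For small $\eps$, the number of users needed for error $\eps$ is $\tilde\Theta(\Gamma^2/(\alpha\eps)^2)$.}
\label{tab:values}
\end{table}

The lower bound is the main part of the theorem. Lower bounds in stochastic convex optimization usually come from linear or coordinate-wise losses. We use a quadratic loss built from the geometry, in three steps.
\begin{itemize}
\item Choose coordinates in which $T=I$ is optimal in \eqref{eq:gamma}, and let $x(g)$ be the point of $\K$ that maximizes $\la g,\cdot\ra$. Optimality forces the linear part of the map $g\mapsto x(g)$ to be $\Gamma V$, where $V$ is the covariance of a distribution $\mu$ on $\W$.
\item The map $x(\cdot)$ takes values in $\K$. By Pisier's inequality, its linear part typically takes values in $O(\kappa)\K$. So there is a quadratic objective whose minimizer depends linearly on the mean of the data and stays inside $\K$.
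\item Minimizing this objective amounts to estimating the mean in the norm given by $V$. For perturbations of $\mu$, this is exactly the norm in which the Fisher information of a protocol is bounded.
\end{itemize}

\subsection{Non-Lipschitz Optimization}

If the losses are only assumed to be bounded, their gradients can be arbitrarily large. For this setting Feldman et al.~\cite{FGV} give a locally private center-of-gravity method with $\tilde O(d^4/(\alpha\eps)^2)$ users. We obtain the optimal bound.

\begin{theorem}[Informal]\label{thm:range-intro}
Let $\K$ be given by a membership oracle and let $|f(x,z)|\le1$ on $\K$. There is a polynomial-time $\alpha$-locally private protocol with expected error $\eps$ that takes one bit from each of $\tilde O(d^2/(\alpha\eps)^2)$ users. On the cube this number is optimal up to logarithmic factors.
\end{theorem}

\subsection{Applications}

Theorem~\ref{thm:main} gives the rates for all symmetric and unitarily invariant norms. It also shows that local privacy costs at most a factor $O(d/\alpha^2)$ in sample size, relative to the asymptotic error of the empirical mean, in every geometry. Finally, the same tools apply when a trusted curator holds the data.

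\begin{theorem}\label{thm:central}
Let $(\K,\W)$ be any geometry, $0<\delta\le\alpha/30$ and $n\ge6d/\alpha$. The minimax expected excess empirical risk of $(\alpha,\delta)$-differentially private algorithms on datasets of size $n$ lies between
\[
\frac{c}{\log^{7/2}d}\cdot\frac{\Gamma(\K,\W)}{\alpha n}
\qquad\text{and}\qquad
C\sqrt{\log(1/\delta)}\cdot\frac{\Gamma(\K,\W)}{\alpha n}.
\]
\end{theorem}

Linear losses could not prove this lower bound. On the $\ell_1$ ball the exponential mechanism minimizes them with error $O(\log d/(\alpha n))$, while $\Gamma$ is of order $\sqrt{d\log d}$.

\subsection{Related work}

Duchi, Jordan and Wainwright \cite{DJW13,DJW14} treat locally private estimation and optimization in the $\ell_1$ and $\ell_2$ setups, and our randomizer is a public-coin version of theirs. Acharya et al.~\cite{ACMT} treat $\ell_p$ setups under privacy and communication constraints. Duchi and Rogers \cite{DR} prove lower bounds for fully interactive protocols. Fisher information bounds for such protocols are due to Barnes et al.~\cite{BHO,BCO}, and Lemma~\ref{lem:info} is a variant of their results. For the adversarial SQ oracle, Li et al.~\cite{LNRW} analyze symmetric and Schatten norms.

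Enclosing ellipsoids have a long history in private query release \cite{NTZ}. Edmonds, Nikolov and Ullman \cite{ENU} characterize non-interactive local protocols for linear queries up to factors polylogarithmic in the number of queries. For a general norm that number is exponential in $d$. Nikolov and Tang \cite{NT} show that Gaussian noise is nearly optimal among unbiased mechanisms for $\ell_p$ error. The closest work on the geometric side is \cite{DNTT}, which combines duality and $K$-convexity to compare $\Gamma$ with a volume bound. Lemma~\ref{lem:volume} is a form of that comparison. None of these works concerns convex optimization.

Under central privacy, rates are known for $\ell_p$ setups \cite{BST,AFKT,BGN}. Upper bounds for other geometries appear in \cite{TTZ}, in terms of Gaussian width, and in \cite{GLLST}. We know of no earlier matching bounds for an arbitrary geometry in any of the three models.

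A noisy function value can be collected with one private bit, so zeroth-order methods also apply to bounded losses. They need on the order of $d^2/\eps^4$ evaluations when $d^{-1/4}\le\eps\le c$ (see \cite{OnePoint}), so they do not give Theorem~\ref{thm:range-intro}. Our algorithms use standard potentials from online learning: Gaussian smoothing \cite{KV,ALST} and the entropic barrier \cite{BE}, the latter with a local-norm analysis as in \cite{AHR}.

\section{Preliminaries}\label{sec:prelim}

We write $\B_p^d$ for the unit $\ell_p$ ball and $\|\cdot\|_\cL$ for the norm whose unit ball is an origin-symmetric convex body $\cL$. For a positive semidefinite matrix $M$ let $|u|_M\doteq\sqrt{u^\top Mu}$. Let $\K_0\doteq\K-\K$. The error of a point $\hat x$ is $F(\hat x)-\min_\K F$, and $x^*$ denotes a minimizer of $F$ over $\K$.

The change of variable $x\mapsto T^\top x$ replaces $(\K,\W)$ by $(T^\top\K,T^{-1}\W)$. It changes neither the problem nor $\Gamma$, and the same is true of translations of $\K$. The minimum in \eqref{eq:gamma} is attained, since both bodies have nonempty interior. Hence we may assume that the geometry is in \emph{optimal position}:
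\[
0\in\K,\qquad \W\subseteq\B_2^d,\qquad \E[h_\K(\bg)]=\Gamma .
\]

\paragraph{Protocols:}
User $i\in[n]$ holds an independent sample $\bz_i\sim D$ and private coins. There are also public coins. At each step one user, determined by the public coins and the messages so far, sends a message. The output is a function of the public coins and the transcript. To simplify notation we assume that the set of transcripts is finite once the public coins are fixed. The probability of a partial or complete transcript $t$ given the samples then has the form $\prod_iq_i(t,z_i)$, where $q_i(t,z_i)$ is the probability that the messages of user $i$ are consistent with $t$.

\begin{definition}
A protocol is \emph{$\alpha$-locally private} if $q_i(t,z)\le e^\alpha q_i(t,z')$ for all $i,t,z,z'$ and all values of the public coins. It is a \emph{$b$-bit protocol} if every user sends $b$ bits in total.
\end{definition}

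\paragraph{Convex geometry:}
The constant $\kappa=\kappa(\K)$ is the least number such that every bounded measurable $\psi:\R^d\to\R^d$ satisfies
\begin{equation}\label{eq:kconvex}
\E\|M\bg\|_{\K_0}^2\le\kappa^2\,\E\|\psi(\bg)\|_{\K_0}^2,
\qquad\text{where } M\doteq\E[\psi(\bg)\bg^\top].
\end{equation}
We use the following classical results (see \cite{Pisier,TJ,AGM}).

\begin{theorem}\label{thm:classical}
Let $Q\subset\R^k$ be a convex body.
\begin{enumerate}
\item (Pisier) $\kappa(Q)\le C\log(2k)$. For $\ell_p$ and Schatten-$p$ balls, $\kappa\le C\sqrt{\max\{p,p/(p-1)\}}$.
\item (Urysohn) $\E[h_Q(\bg)]\ge ck\vol(Q)^{1/k}$.
\item (Rogers--Shephard) $\vol(Q-Q)\le4^k\vol(Q)$.
\item (Figiel--Tomczak-Jaegermann, Pisier) If $Q=-Q$, then some positive definite $M$ satisfies $\E\|M\bg\|_Q\cdot\E[h_Q(M^{-1}\bg)]\le Ck\log(2k)$.
\end{enumerate}
\end{theorem}

\section{The Optimal Position}

The first lemma plays the role that John's decomposition of the identity plays for the ellipsoid of minimum volume.

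\begin{lemma}\label{lem:dual}
Let $(\K,\W)$ be in optimal position. There is an origin-symmetric distribution $\mu$ on at most $2d^2$ unit vectors of $\W$ such that $V\doteq\E_{\bw\sim\mu}[\bw\bw^\top]$ satisfies
\[
\E\|\Gamma V\bg\|_{\K_0}\le\kappa(\K).
\]
The same inequality holds if $\bg$ is a standard Gaussian vector on any subspace of $\R^d$.
\end{lemma}

\begin{proof}
For almost every $g$ the function $h_\K$ is differentiable at $g$, and its gradient is a point $x(g)\in\K$. Let $M\doteq\E[x(\bg)\bg^\top]$, so that $\tr M=\Gamma$. By dominated convergence, for every matrix $B$,
\[
\frac{d}{ds}\Big|_{s=0}\E[h_\K((I+sB)\bg)]=\la B,M\ra .
\]
If $B$ is antisymmetric then $I+sB$ is within $O(s^2)$ of a rotation, and the derivative vanishes. Hence $M$ is symmetric.

Let $S$ be the set of unit vectors in $\W$. It is compact, and it is nonempty because otherwise the ball could be shrunk. We claim that $M/\Gamma$ lies in the convex hull of $\{ww^\top:w\in S\}$. If not, some symmetric matrix $B$ strictly separates them. All these matrices have trace one, so after subtracting a multiple of $I$ from $B$ we have
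\[
\la B,M\ra<0\qquad\text{and}\qquad w^\top Bw>0\ \text{ for all }w\in S .
\]
Uniformly on $\W$ we have $\|(I+sB)^{-1}w\|_2^2=\|w\|_2^2-2s\,w^\top Bw+O(s^2)$. Near $S$ the quantity $w^\top Bw$ is bounded away from zero, and elsewhere $\|w\|_2$ is bounded away from one. So for small $s>0$ the matrix $I+sB$ is feasible in \eqref{eq:gamma} and has value below $\Gamma$, a contradiction.

By Carath\'eodory's theorem, $M/\Gamma$ is a convex combination of at most $d^2$ matrices $ww^\top$. Giving each $w$ a random sign defines $\mu$, and $M=\Gamma V$. Now apply \eqref{eq:kconvex} to $\psi=x(\cdot)$, which takes values in $\K\subseteq\K_0$. The statement for subspaces follows from Jensen's inequality, by averaging over the orthogonal component of $\bg$.
\end{proof}

For origin-symmetric $\K$, the lower bound in Theorem~\ref{thm:main} needs nothing more. For other bodies, and for central privacy, we pass to a symmetric body inside a projection of $\K$. The volume estimate below follows \cite{DNTT}.

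\begin{lemma}\label{lem:volume}
For every geometry there are $k\le d$, a $k\times d$ matrix $A$ with rows in $\W$, a point $y_0\in\R^k$ and an origin-symmetric convex body $\cL\subset\R^k$ such that
\[
y_0+\cL\subseteq A\K\qquad\text{and}\qquad k\vol(\cL)^{1/k}\ge\frac{c\,\Gamma(\K,\W)}{\log^{5/2}d}.
\]
\end{lemma}

\begin{proof}
Assume optimal position and take $\mu$ and $V$ from Lemma~\ref{lem:dual}. Since $\tr V=1$, the eigenvalues of $V$ that are at least $1/(2d)$ sum to at least $1/2$. Group them dyadically. This gives a number $v$ and a $k$-dimensional subspace $H$, spanned by eigenvectors with eigenvalues in $[v,2v)$, such that $kv\ge c/\log d$.

Let $\bg$ be standard Gaussian on $H$. By Markov's inequality, $\Gamma V\bg/(2\kappa)$ lies in $\K_0\cap H$ with probability at least $1/2$. Its density on $H$ is at most $(\kappa/(\Gamma v))^k$. Therefore $\vol(\K_0\cap H)^{1/k}\ge\Gamma v/(2\kappa)$.

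Draw the $k$ rows of $A$ independently from $\mu$. Then
\[
\E[\det(A|_H)^2]=k!\det(V|_H)\ge(kv/e)^k .
\]
Fix $A$ with $\det(A|_H)^2\ge(kv/e)^k$. Since $A\K_0\supseteq A(\K_0\cap H)$,
\[
k\vol(A\K_0)^{1/k}\ge c\,(kv)^{3/2}\,\Gamma/\kappa\ge c\,\Gamma/\log^{5/2}d .
\]

Let $Q\doteq A\K$. By the Rogers--Shephard inequality, $\vol(Q)\ge4^{-k}\vol(A\K_0)$. The function $y\mapsto\vol(Q\cap(y-Q))$ is supported on $2Q$ and has integral $\vol(Q)^2$. So it is at least $2^{-k}\vol(Q)$ at some point $y=2y_0$. Take $\cL\doteq(Q-y_0)\cap(y_0-Q)$.
\end{proof}

\section{Lipschitz Optimization and Vector Mean Estimation}

In this section we prove Theorem~\ref{thm:main}. The geometry is in optimal position.

\subsection{Mean Estimation}

Let $\beta\doteq\tanh(\alpha/2)$ and $\sigma\doteq\sqrt{\pi/2}/\beta\le3/\alpha$. A user who holds a vector $u\in\B_2^d$ reads a fresh public Gaussian vector $\bg$ and sends a sign $\bb$ with
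\begin{equation}\label{eq:randomizer}
\E[\bb\mid\bg]=\beta\,\|u\|_2\,\sgn\la u,\bg\ra .
\end{equation}
Each sign has probability between $(1-\beta)/2$ and $(1+\beta)/2$, so the message is $\alpha$-locally private. Also $\E[\sgn\la u,\bg\ra\,\bg]=\sqrt{2/\pi}\,u/\|u\|_2$ for $u\neq0$, and hence $\E[\sigma\bb\bg]=u$.

\begin{theorem}\label{thm:mean}
Let $\K$ be origin-symmetric. The mean of a distribution on $\W$ can be estimated in the norm $h_\K$ with expected error $6\Gamma/(\alpha\sqrt n)$ by a non-interactive, $\alpha$-locally private, one-bit protocol.
\end{theorem}

\begin{proof}
Each user applies \eqref{eq:randomizer} to their sample, and the output is $\frac\sigma n\sum_i\bb_i\bg_i$. By symmetrization, the expected error is at most $2\E[h_\K(\frac\sigma n\sum_i\mathbf s_i\bb_i\bg_i)]$ for independent uniform signs $\mathbf s_i$. The vectors $\mathbf s_i\bb_i\bg_i$ are independent standard Gaussians, so this bound equals $2\sigma\Gamma/\sqrt n$.
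\end{proof}

\subsection{Optimization}

All our optimization algorithms have the same form. Given a differentiable convex potential $\Phi$, we start from $\theta_0=0$. At step $t$ we compute $x_t\doteq\nabla\Phi(\theta_{t-1})$, obtain a vector $v_t$, and set $\theta_t\doteq\theta_{t-1}-v_t$. Define the nonnegative convex function
\[
B_t(v)\doteq\Phi(\theta_{t-1}+v)-\Phi(\theta_{t-1})-\la x_t,v\ra .
\]
Summing over $N$ steps gives, for every $x$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^N\la v_t,x_t-x\ra=\Phi(0)+\big[\la\theta_N,x\ra-\Phi(\theta_N)\big]+\sum_{t=1}^NB_t(-v_t).
\end{equation}

Here we take $\Phi(\theta)\doteq\E[h_\K(\theta+\eta\bg)]$ for a parameter $\eta>0$. Its gradient is an average of points of $\K$, so $x_t\in\K$. Moreover $\Phi(0)=\eta\Gamma$. By Jensen's inequality $\Phi\ge h_\K$, so the bracket in \eqref{eq:regret} is nonpositive for $x\in\K$.

An analysis through uniform convexity would bound $B_t$ on the worst increment. We only need to bound it on Gaussian increments, and adding a Gaussian merely increases the smoothing radius. Since $h_\K$ is subadditive, for every $a>0$,
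\begin{equation}\label{eq:stability}
\E_\bg[B_t(a\bg)]=\E_\bg\Big[h_\K\big(\theta_{t-1}+\sqrt{\eta^2+a^2}\,\bg\big)-h_\K(\theta_{t-1}+\eta\bg)\Big]
\le\big(\sqrt{\eta^2+a^2}-\eta\big)\Gamma\le\frac{a^2\Gamma}{2\eta}.
\end{equation}

\begin{theorem}\label{thm:upper}
For every geometry and every $n$ there is an $\alpha$-locally private one-bit protocol for stochastic convex optimization with expected error at most $6\Gamma/(\alpha\sqrt n)$.
\end{theorem}

\begin{proof}
User $t$ applies \eqref{eq:randomizer} to a subgradient of $f(\cdot,\bz_t)$ at $x_t$, and we set $v_t\doteq\sigma\bb_t\bg_t$. Given the past, the mean of $v_t$ is a subgradient of $F$ at $x_t$. Whatever bit is sent,
\[
B_t(-v_t)\le B_t(\sigma\bg_t)+B_t(-\sigma\bg_t).
\]
So \eqref{eq:regret} and \eqref{eq:stability} give
\[
\sum_{t=1}^n\E[F(x_t)-F(x^*)]\le\eta\Gamma+\frac{n\sigma^2\Gamma}{\eta}.
\]
Take $\eta=\sigma\sqrt n$ and output the average of the points $x_t$.
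\end{proof}

\begin{remark}
Given the matrix $T$, the protocol needs only linear optimization over $\K$. The user may be sent an average of $n$ independent maximizers of $\la\theta_{t-1}+\eta\bg,\cdot\ra$ in place of $x_t$. This adds at most $\mathrm{diam}(\K)/\sqrt n\le\sqrt{2\pi}\,\Gamma/\sqrt n$ to the error.
\end{remark}

\subsection{Lower Bounds}

We first describe the hard objective. It is a quadratic, extended so that its gradients stay in a prescribed set.

\begin{lemma}\label{lem:quadratic}
Let $\Theta\subset\R^d$ be compact and convex, and let $M$ be a positive semidefinite matrix that is positive definite on the span of $\Theta$. Define
\[
R(x)\doteq\max_{u\in\Theta}\Big\{\la u,x\ra-\tfrac12|u|_M^2\Big\},
\]
and let $\hat u(x)$ be the maximizer. Then $R$ is convex and $\hat u(x)\in\Theta$ is a subgradient at $x$. For every $\theta\in\Theta$, the function $R_\theta(x)\doteq R(x)-\la\theta,x\ra$ satisfies
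\[
R_\theta(x)-R_\theta(M\theta)\ge\tfrac12|\hat u(x)-\theta|_M^2\qquad\text{for all }x\in\R^d .
\]
\end{lemma}

\begin{proof}
The first claim holds because $R$ is a maximum of affine functions. Let $\psi(u)\doteq\la u,x\ra-\frac12|u|_M^2$ and $\hat u\doteq\hat u(x)$. Then
\[
\psi(\hat u)-\psi(\theta)=\la\nabla\psi(\hat u),\hat u-\theta\ra+\tfrac12|\hat u-\theta|_M^2,
\]
and the inner product is nonnegative by optimality of $\hat u$. Thus $R_\theta(x)\ge-\frac12|\theta|_M^2+\frac12|\hat u-\theta|_M^2$. Finally $\hat u(M\theta)=\theta$, so $R_\theta(M\theta)=-\frac12|\theta|_M^2$.
\end{proof}

The restriction on the protocol enters only through the next lemma. Set $\rho\doteq2\alpha\sqrt n$ for an $\alpha$-locally private protocol and $\rho\doteq\sqrt{2^bn}$ for a $b$-bit protocol.

\begin{lemma}\label{lem:info}
Fix the public coins and let $\bt$ be the transcript. Let $D$ have finite support, and let $\xi$ be a vector-valued function with $\E_D[\xi]=0$ and $\E_D[\xi\xi^\top]\preceq I$. Then
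\[
\E\Big\|\sum_{i=1}^n\E[\xi(\bz_i)\mid\bt]\Big\|_2^2\le\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $\bar q_i(t)\doteq\E_D[q_i(t,\bz)]$. Given a partial transcript $t$, the samples are independent, and $\bz_i$ has density $r_i(t,\cdot)\doteq q_i(t,\cdot)/\bar q_i(t)$ with respect to $D$. As the protocol runs, each conditional mean $m_i\doteq\E[\xi(\bz_i)\mid t]$ is a martingale that starts at zero. Each message changes only the martingale of its sender. Since martingale increments are orthogonal, at the end we have $\E\|\sum_im_i\|_2^2=\sum_i\E\|m_i\|_2^2$.

For a unit vector $u$ we have $\la u,m_i\ra=\E_D[\la u,\xi\ra(r_i-1)]$. So $\|m_i\|_2^2\le\E_D[(r_i-1)^2]$ by the Cauchy--Schwarz inequality. For a private protocol $|r_i-1|\le e^\alpha-1\le2\alpha$, which proves the claim in that case.

For a $b$-bit protocol, use $\E_D[(r_i-1)^2]\le\max_zr_i(t,z)\le1/\bar q_i(t)$. This gives
\[
\E\|m_i\|_2^2\le\sum_t\prod_{j\ne i}\bar q_j(t)=2^b .
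\]
The last equality holds because $2^{-b}\prod_{j\ne i}\bar q_j(t)$ is the probability of $t$ when user $i$ sends uniformly random bits.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge1$, let $\K$ be origin-symmetric, and assume $\rho\ge8dL$, where $L\doteq\sqrt{2\ln(16d^2)}$. There are a loss $f$, convex on $\R^d$ with subgradients in $\W$, and a family of distributions on $\W$ with the following properties. Each objective attains its minimum over $\R^d$ in $\K$. Every protocol with output in $\R^d$ has expected error at least $c\,\Gamma/(\kappa\rho)$ on some distribution in the family.
\end{theorem}

\begin{proof}
Take $\mu$ and $V$ from Lemma~\ref{lem:dual}. Let $H$ be the span of the eigenvectors of $V$ with eigenvalues at least $1/(2d)$, and let $P$ be the orthogonal projection onto $H$. Then $\tr(VP)\ge1/2$. Below, $V^{-1}$ is the inverse of $V$ on $H$, and $\bg$ is standard Gaussian on $H$. Set $s\doteq1/\rho$.

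\medskip\noindent{\bf The instances.} Let
\[
G\doteq\big\{g\in H:\ \|\Gamma Vg\|_\K\le8\kappa\ \text{ and }\ |\la V^{-1}g,w\ra|\le2dL\text{ for all }w\in\mathrm{supp}(\mu)\big\}.
\]
Since $\K_0=2\K$, Lemma~\ref{lem:dual} and Markov's inequality show that $\bg$ violates the first condition with probability at most $1/4$. Each $\la V^{-1}\bg,w\ra$ has standard deviation at most $2d$. So the second condition fails with probability at most $4d^2e^{-L^2/2}=1/4$. Hence $G$ is an origin-symmetric convex body in $H$ of Gaussian measure at least $1/2$.

Let $\Theta\doteq2sG$. For $\theta\in\Theta$ let $D_\theta$ be the distribution with density $1+\la V^{-1}\theta,w\ra$ with respect to $\mu$. This density lies in $[1/2,3/2]$ because $4sdL\le1/2$. The mean of $D_\theta$ is $\theta$, and in particular $\Theta\subseteq\W$.

Let $\lambda\doteq\Gamma/(16\kappa s)$, so that $\lambda V\theta\in\K$ for all $\theta\in\Theta$. Let $R$ be given by Lemma~\ref{lem:quadratic} with $M=\lambda V$, and put
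\[
f(x,w)\doteq\tfrac12\big(R(x)-\la w,x\ra\big).
\]
The subgradients of $f$ lie in $\W$. Under $D_\theta$ the objective is $R_\theta/2$, which is minimized at $\lambda V\theta\in\K$. The error of an output $\hat x$ is at least $\frac\lambda4|\hat u-\theta|_V^2$, where $\hat u\doteq\hat u(\hat x)$. It remains to show that
\begin{equation}\label{eq:goal}
\E|\hat u-\theta|_V^2\ge s^2/400
\end{equation}
when $\theta$ is drawn from a suitable prior on $\Theta$.

\medskip\noindent{\bf The prior.} A slab of half-width $1/2$ has Gaussian measure less than $1/2$. So $G$ contains the ball of radius $1/2$, and $\|\cdot\|_G$ is $2$-Lipschitz. Let $\chi(g)\doteq\min\{1,\max\{0,2-\|g\|_G\}\}$. Let $\theta=sg$, where $g$ has density $\chi^2/Z$ with respect to the Gaussian measure and $Z\doteq\E[\chi(\bg)^2]\ge1/2$. The Lebesgue density $\pi$ of $\theta$ is Lipschitz and supported on $\Theta$. Using $\tr V=1$ and $V\preceq I$, we get
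\begin{equation}\label{eq:prior}
\E|\nabla\ln\pi(\theta)|_V^2=\frac{1}{s^2Z}\,\E\big|2\nabla\chi(\bg)-\chi(\bg)\bg\big|_V^2\le\frac{2(4+1)^2}{s^2}\le\frac{64}{s^2}.
\end{equation}

\medskip\noindent{\bf The information in the transcript.} Fix the public coins, and let $p_\theta(t)$ be the probability of transcript $t$ under $D_\theta$. The score of one sample is
\[
S_\theta(w)\doteq\frac{V^{-1}Pw}{1+\la V^{-1}\theta,w\ra}.
\]
Under $D_\theta$ it has mean zero and covariance at most $2V^{-1}$. Differentiating $p_\theta(t)=\prod_i\E_{D_\theta}[q_i(t,\bw)]$ gives $\nabla\ln p_\theta(t)=\sum_i\E[S_\theta(\bw_i)\mid t]$. Lemma~\ref{lem:info} with $\xi=V^{1/2}S_\theta/\sqrt2$ therefore yields
\begin{equation}\label{eq:fisher}
\E|\nabla\ln p_\theta(\bt)|_V^2\le2\rho^2=2/s^2 .
\end{equation}

We finish with the van Trees argument \cite{GL}. The estimate $\hat u\in H$ depends only on $t$. Integration by parts gives
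\[
\sum_t\int_H\big\la V(\hat u-\theta),\nabla_\theta[\pi(\theta)p_\theta(t)]\big\ra\,d\theta=\tr(VP)\ge\tfrac12 .
\]
The left side equals $\E\la V(\hat u-\theta),\nabla\ln\pi(\theta)+\nabla\ln p_\theta(\bt)\ra$. By the Cauchy--Schwarz inequality, \eqref{eq:prior} and \eqref{eq:fisher}, it is at most $(10/s)\,(\E|\hat u-\theta|_V^2)^{1/2}$. This proves \eqref{eq:goal} for every value of the public coins. So the expected error is at least $\lambda s^2/1600=c\,\Gamma/(\kappa\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorems~\ref{thm:mean} and~\ref{thm:upper}. The assumption on $n$ gives $\rho\ge8dL$. So for origin-symmetric $\K$ the lower bound for optimization is Theorem~\ref{thm:lower}.

Given an estimate $\hat\theta$ of the mean of $D_\theta$, a minimizer of $R(x)-\la\hat\theta,x\ra$ over $\K$ has error at most $h_\K(\hat\theta-\theta)$. Hence the same lower bound holds for mean estimation.

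For general $\K$, take $k,A,y_0,\cL$ from Lemma~\ref{lem:volume}. If $\B_1^k\subseteq T\B_2^k$, then the columns of $T^{-1}$ have length at most one, so $|\det T|\ge1$. Urysohn's inequality for $T^\top\cL$ now gives
\[
\Gamma(\cL,\B_1^k)\ge ck\vol(\cL)^{1/k}\ge c\,\Gamma(\K,\W)/\log^{5/2}d .
\]
Let $f$ be the loss that Theorem~\ref{thm:lower} provides for $(\cL,\B_1^k)$, and use the loss $f(Ax-y_0,w)$ on $\K$. Its subgradients lie in $A^\top\B_1^k\subseteq\W$. Since $y_0+\cL\subseteq A\K$, the two problems have the same optimal value. Thus a protocol for $(\K,\W)$ yields a protocol for $(\cL,\B_1^k)$ with output in $\R^k$ and the same error. The claim follows from $\kappa(\cL)\le C\log d$.
\end{proof}

\begin{remark}\label{rem:threshold}
Some condition on $n$ is necessary. Let $\K=\B_2^d$ and $\W=\B_1^d$, so that $\Gamma$ is of order $\sqrt d$. Zeroing the coordinates of $x\in\K$ that are smaller than $a$ in absolute value changes the loss by at most $a$. It also moves $x$ into $\K\cap a^{-1}\B_1^d$, whose Gaussian width is $O(\sqrt{\log d}/a)$. Theorem~\ref{thm:upper} on this smaller body, with the best $a$, gives error $O((\log d/(\alpha^2n))^{1/4})$. This is below $\Gamma/(\alpha\sqrt n)$ when $\alpha^2n\ll d^2/\log d$.
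\end{remark}

\section{Optimization without Lipschitzness}

For bounded losses no single ellipsoid contains all the gradients. Feldman et al.~\cite{FGV} observed that the gradient at the center of gravity of a body is bounded in the norm given by its inertial ellipsoid. The same holds at the mean of any log-concave density on $\K$. This allows us to replace their cuts, each of which needs an accurate gradient, by small reweightings, each of which needs one bit.

\begin{theorem}\label{thm:range}
Let $\K$ be given by a membership oracle with $R_0\B_2^d\subseteq\K\subseteq R_1\B_2^d$, and let each $f(\cdot,z)$ be convex with $|f|\le1$ on $\K$. For $n\ge2$ there is an $\alpha$-locally private one-bit protocol with expected error at most
\[
\frac{Cd}{\alpha}\sqrt{\frac{\log n}{n}}
\]
that runs in time $\mathrm{poly}(d,n,\log(R_1/R_0))$.
\end{theorem}

\begin{proof}
We may assume $n\ge Cd\ln n$, since otherwise the bound is trivial. We use \eqref{eq:regret} with $\Phi(\theta)\doteq\ln\E[e^{\la\theta,\mathbf x\ra}]$, where $\mathbf x$ is uniform on $\K$. Then $\Phi(0)=0$, and $x_t$ is the mean of the density on $\K$ proportional to $e^{\la\theta_{t-1},x\ra}$. Let $\Sigma_t$ be the covariance of this density.

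A log-concave variable $\mathbf y$ with mean zero and variance one has density at most $1$, has each sign with probability at least $1/e$, and satisfies $\Pr[|\mathbf y|>r]\le e^{1-r}$ \cite{LV07}. Applying these facts to one-dimensional marginals gives
\begin{equation}\label{eq:local}
x_t+e^{-1}\Sigma_t^{1/2}\B_2^d\subseteq\K,
\qquad\text{and}\qquad
B_t(v)\le C|v|_{\Sigma_t}^2\ \text{ whenever }|v|_{\Sigma_t}\le1/2 .
\end{equation}

At step $t$ we compute approximations $\tilde x_t$ and $\tilde\Sigma_t$ with
\[
|\tilde x_t-x_t|_{\Sigma_t^{-1}}\le\frac1{10n}\qquad\text{and}\qquad\tfrac12\Sigma_t\preceq\tilde\Sigma_t\preceq\Sigma_t .
\]
By \eqref{eq:local}, $\tilde x_t+\frac14\Sigma_t^{1/2}\B_2^d\subseteq\K$. A subgradient $u$ of $f(\cdot,\bz_t)$ at $\tilde x_t$ satisfies $\la u,y-\tilde x_t\ra\le2$ for all $y\in\K$. Hence $|u|_{\Sigma_t}\le8$.

User $t$ applies \eqref{eq:randomizer} to $\tilde\Sigma_t^{1/2}u/8$, with $\bg_t$ now uniform on the sphere of radius $\sqrt d$. The user first projects the vector onto $\B_2^d$, so that privacy holds even if the approximations are wrong. A coordinate of $\bg_t$ has expected absolute value at least $\sqrt{2/\pi}$, so $\sigma'\bb_t\bg_t$ is an unbiased estimate for a known $\sigma'\le\sigma$. Set
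\[
v_t\doteq8\eta\sigma'\,\bb_t\,\tilde\Sigma_t^{-1/2}\bg_t,\qquad\text{where }\eta\doteq\frac1\sigma\sqrt{\frac{\ln n}{n}} .
\]
Given the past and the approximations, $v_t/\eta$ has as its mean a subgradient of $F$ at $\tilde x_t$. Also $|v_t|_{\Sigma_t}\le12\eta\sigma\sqrt d\le1/2$, so $\sum_tB_t(-v_t)\le Cd\ln n$.

Let $y$ be the center of gravity of $(1-1/n)x^*+\K/n$. This set has an $n^{-d}$ fraction of the volume of $\K$. By Jensen's inequality, $\Phi(\theta)\ge\la\theta,y\ra-d\ln n$ for every $\theta$. Thus \eqref{eq:regret} gives $\sum_t\la v_t,x_t-y\ra\le Cd\ln n$. Replacing $x_t$ by $\tilde x_t$ changes the conditional mean of each term by at most $\eta/n$, and $F(y)\le F(x^*)+2/n$. So the average of the points $\tilde x_t$ has expected error at most $Cd\ln n/(\eta n)+3/n$, as required.

The approximations are computed by log-concave sampling \cite{LV06}, with failure probability $1/n^2$ per step. Failures add at most $2/n$ to the error. The sampling time depends on $\theta_t$ through $\log(2+R_1\|\theta_t\|_2)$. This stays polynomial: $\Phi$ is self-concordant \cite{BE}, so each step changes $\Sigma_t$ by at most a constant factor, and $|v_t|_{\Sigma_t}\le1/2$.
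\end{proof}

For the lower bound in Theorem~\ref{thm:range-intro}, take $\K=\B_\infty^d$ and $\W=\B_1^d$. Here $\Gamma$ is of order $d$ by Lemma~\ref{lem:symmetry} below. After subtracting $f(0,z)$, every loss in this geometry is bounded by $1$. So Theorem~\ref{thm:main} shows that $\tilde\Omega(d^2/(\alpha\eps)^2)$ users are needed for $\eps\le c/\log^{3/2}d$.

\section{Applications}

\subsection{Symmetric and Matrix Norms}

\begin{lemma}\label{lem:symmetry}
Suppose that a compact group of orthogonal maps preserves $\K$ and $\W$ and has no nontrivial invariant subspace. Then $\Gamma(\K,\W)=r\cdot\E[h_\K(\bg)]$, where $r\doteq\max_{w\in\W}\|w\|_2$.
\end{lemma}

\begin{proof}
The matrix $T=rI$ gives the upper bound. Now let $T$ be feasible in \eqref{eq:gamma}. By the polar decomposition we may take it positive definite. Averaging $U^\top BU$ over the group turns any symmetric matrix $B$ into $(\tr B/d)I$. Averaging the constraint $w^\top T^{-2}w\le1$ therefore gives $r^2\tr(T^{-2})/d\le1$, and so $\tr T/d\ge r$ by Jensen's inequality. The objective in \eqref{eq:gamma} is convex in $T$ and invariant under $T\mapsto U^\top TU$. Hence it is at least $(\tr T/d)\,\E[h_\K(\bg)]$.
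\end{proof}

The lemma applies to every pair of symmetric norms and every pair of unitarily invariant norms, dual or not. The Schatten-$q$ norm of a $k\times k$ Gaussian matrix has expectation of order $k^{1/2+1/q}$, which gives the matrix rows of Table~\ref{tab:values}. For example, for small $\eps$, locally private mean estimation takes $\tilde\Theta(k^2/(\alpha\eps)^2)$ users in the spectral norm and $\tilde\Theta(k^3/(\alpha\eps)^2)$ users in the nuclear norm.

\subsection{The Price of Local Privacy}

Let $\K$ be origin-symmetric. Let $\Gamma_0$ be the maximum of $\E[h_\K(V^{1/2}\bg)]$ over the covariances $V$ of distributions on $\W$. By the central limit theorem, the empirical mean of $m$ samples from the worst such distribution has error $(\Gamma_0+o(1))/\sqrt m$.

\begin{corollary}
We have $\Gamma\le\sqrt d\,\Gamma_0$. Hence $36dm/\alpha^2$ private bits suffice to solve any convex program in the geometry with expected error $\Gamma_0/\sqrt m$. If $\W$ is the polar of $\K$, then $c\sqrt d\le\Gamma\le d$.
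\end{corollary}

\begin{proof}
Let $T\B_2^d$ be the ellipsoid of minimum volume containing $\W$. By John's theorem, some distribution on $\W$ has covariance $TT^\top/d$. This gives the first claim, and Theorem~\ref{thm:upper} gives the second. For a polar pair, John's theorem also gives $T^\top\K\subseteq\sqrt d\,\B_2^d$, while every feasible $T$ has $T^\top\K\supseteq\B_2^d$.
\end{proof}

\subsection{Central Differential Privacy}

Now the algorithm sees a dataset $(z_1,\dots,z_n)$ and minimizes $F(x)\doteq\frac1n\sum_if(x,z_i)$. It is $(\alpha,\delta)$-differentially private if, for any two datasets that differ in one record, the probabilities $p,p'$ of any set of outputs satisfy $p\le e^\alpha p'+\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:central}]
\noindent{\bf Upper bound.} Assume optimal position. Run \eqref{eq:regret} for $N=n^2$ steps with the potential of Theorem~\ref{thm:upper} and $v_t\doteq u_t+a\bg_t$, where $u_t$ is the average of the subgradients at $x_t$. Changing one record moves $u_t$ by at most $2/n$. By composition of Gaussian mechanisms \cite{BS}, the algorithm is private for $a=C\sqrt{N\log(1/\delta)}/(\alpha n)\ge1$.

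By convexity, $B_t(-v_t)\le\frac12B_t(-2u_t)+\frac12B_t(-2a\bg_t)$. By \eqref{eq:randomizer} with $\beta=1$, the vector $-2u_t$ is the mean of $\sqrt{2\pi}\,\bb\bg$ for a suitable sign $\bb$. So Jensen's inequality and \eqref{eq:stability} give $B_t(-2u_t)\le2\pi\Gamma/\eta$. Hence $\E[B_t(-v_t)]\le(\pi+a^2)\Gamma/\eta$. With the best $\eta$, the average iterate has expected error at most $2\Gamma\sqrt{(\pi+a^2)/N}$, which is the stated bound.

\medskip\noindent{\bf Lower bound.} Take $k,A,y_0,\cL$ from Lemma~\ref{lem:volume}. By parts 4 and 2 of Theorem~\ref{thm:classical}, there is a positive definite $M_0$ with
\[
\E\|M_0\bg\|_\cL=1\qquad\text{and}\qquad k\det(M_0)^{1/k}\ge\frac{ck\vol(\cL)^{1/k}}{\log d}\ge\frac{c\,\Gamma}{\log^{7/2}d}.
\]
Let $m\doteq\lfloor1/\alpha\rfloor$ and $M\doteq\frac n{140m}M_0$. Let $R$ be given by Lemma~\ref{lem:quadratic} with $\Theta=\B_1^k$. Records are vectors $z\in\{0,\pm e_1,\dots,\pm e_k\}$, and the loss is
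\[
f(x,z)\doteq\tfrac12\big(R(Ax-y_0)-\la z,Ax-y_0\ra\big).
\]
Its subgradients lie in $\W$.

Reserve $6m$ positions of the dataset for each coordinate $i\in[k]$. For an integer vector $j$ with $\|j\|_\infty\le6m$, fill the first $|j_i|$ positions of coordinate $i$ with $\sgn(j_i)e_i$, and fill all other positions with $0$. The mean of this dataset is $\theta=j/n$, and changing one $j_i$ by one changes one record.

Draw $j$ uniformly from $\{-5m,\dots,5m\}^k$. By the contraction principle, $\E\|M_0j\|_\cL\le5m\sqrt{\pi/2}\le7m$. So the event $M\theta\in\cL$ has probability at least $0.95$. Let $\Delta\doteq\hat u(A\hat x-y_0)-\theta$, where $\hat x$ is the output. Let $\Delta'$ equal $\Delta$ on this event and $0$ otherwise. By Lemma~\ref{lem:quadratic}, the expected error is at least $\frac14\tr(M\Sigma)$, where $\Sigma\doteq\E[\Delta'\Delta'^\top]$.

We show that the law of $\Delta'$ overlaps with each of its translates by $(m/n)e_i$. By group privacy, the outputs on the datasets $j$ and $j+me_i$ are $(1,e/30)$-indistinguishable. Hence their total variation distance is at most $0.67$. The laws of $j$ and $j+me_i$ are at distance at most $0.1$. So the laws of $\Delta$ and $\Delta+(m/n)e_i$ are at distance at most $0.77$. For $\Delta'$ the distance is at most $0.87$.

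If a real variable $\mathbf y$ is within total variation distance $0.87$ of $\mathbf y+r$, then $\Pr[|\mathbf y|\ge|r|/2]\ge0.065$. Applying this to $\la u,\Delta'\ra$ gives
\[
u^\top\Sigma u\ge\Big(\frac m{8n}\Big)^2u_i^2\qquad\text{for all $u\in\R^k$ and $i\in[k]$}.
\]
Thus $\Sigma$ is invertible and $(\Sigma^{-1})_{ii}\le(8n/m)^2$. By Hadamard's inequality, $\det(\Sigma)^{1/k}\ge(m/(8n))^2$. Finally, the inequality of arithmetic and geometric means gives
\[
\tr(M\Sigma)\ge k\det(M)^{1/k}\det(\Sigma)^{1/k}\ge\frac{cm}{n}\,k\det(M_0)^{1/k}\ge\frac{c\,\Gamma}{\alpha n\log^{7/2}d}.\qedhere
\]
\end{proof}

\section{Conclusions}

We have shown that one strategy is nearly optimal for private and one-bit convex optimization in every geometry: enclose the gradients in the right ellipsoid, and use Gaussian vectors of that shape both to hide the data and to smooth the domain. The characterization holds up to logarithmic factors and above a threshold on $n$. We leave the following questions open.
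\begin{enumerate}
\item Can the factor $\Lambda$ in Theorem~\ref{thm:main} be replaced by a constant for every $\K$?
\item What is the rate below the threshold on $n$? Remark~\ref{rem:threshold} shows that it must involve approximations of the geometry.
\item What is the rate for large $\alpha$, or for $b$ bits per user? Theorem~\ref{thm:lower} loses a factor of $2^{b/2}$, and the true dependence on $b$ varies with the norm.
\item Theorem~\ref{thm:range} is optimal for the worst body. What is the rate for bounded losses on a given body?
\end{enumerate}

\end{document}
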